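# Contextual Linear Optimization with Many Vertices: Minimax Regret and the Suboptimality of Induced Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear optimization (CLO), a decision maker observes features and then selects a vertex of a polytope to minimize an uncertain linear cost. Combinatorial polytopes have $2^\ell$ vertices, where $\ell$ grows with the size of the problem. For a policy class of Natarajan dimension $\eta$ and a margin exponent $\alpha$, the best known fast rate under full or partial feedback is $(\eta\ell/n)^{(1+\alpha)/(2+\alpha)}$, attained by induced empirical risk minimization (IERM). Known lower bounds do not grow with $\ell$. In this paper, we close this gap. Up to factors polylogarithmic in $n$ and $\ell$, the full-feedback minimax regret for a well-specified policy class is
$$\min\Big\{\sqrt{\ell}\,(\eta/n)^{\frac{1+\alpha}{2+\alpha}},\ (\eta/n)^{\frac{\alpha}{2+\alpha}}\Big\}.$$
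The optimal exponent of $\ell$ is thus $1/2$ for every $\alpha$, and the same exponent is optimal under bandit feedback. We prove that IERM does not attain it, and that penalizing IERM by a learned ranking of the vertices does. We also determine the minimax rate at every level of misspecification. A byproduct is a tight tradeoff between the fast rate and the constant multiplying the misspecification error.

## 1. Introduction

Routing, matching, and assortment decisions are made before their costs are known, but often after useful side information has arrived. CLO models this with a linear cost $Y^\top z$, a feasible polytope $\mathcal Z$, and a context $X$ that predicts $Y$. Any model of $\mathbb E[Y\mid X]$ induces a policy, which solves the linear program with the predicted costs. IERM selects the induced policy of least estimated cost.

Hu, Kallus, Mao, and Wu (2024) extend IERM to bandit and semi-bandit feedback and to misspecified classes. Suppose that $\mathcal Z$ has at most $2^\ell$ vertices, the policy class has Natarajan dimension $\eta$ and best member $\tilde\pi^*$, and a margin condition holds with exponent $\alpha$. Their Theorem 1 and Propositions 1 and 2 give
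$$\mathrm{Reg}(\hat\pi_{\rm IERM})\le 2\,\mathrm{Reg}(\tilde\pi^*)+\text{nuisance error}+\tilde O\big((\eta\ell/n)^{\kappa}\big),\qquad \kappa=\frac{1+\alpha}{2+\alpha}.\tag{1}$$

The exponent of $\eta/n$ is optimal (Hu et al. 2022), but the role of $\ell$ has remained unclear. It matters, since $\ell$ is of order $k$ for paths on a $k\times k$ grid and $k\log k$ for matchings of $k$ pairs. One might expect (1) to be minimax optimal. One might instead expect $\ell$ to drop out of the leading term, as the number of labels does in multiclass classification (Cohen et al. 2025). We show that neither happens, and make the following contributions.

- **The Minimax Regret at Every Level of Misspecification.** We prove upper and lower bounds that match, up to logarithms, jointly in $n$, $\eta$, $\ell$, the margin parameters, and $\mathrm{Reg}(\tilde\pi^*)$. The upper bounds cover all three feedback types. The lower bound applies to every learner, and to models that are affine in $\eta$ parameters.

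- **A Lower Bound for IERM and a Better Method.** IERM can incur regret $(\eta\ell/n)^\kappa$ with a well-specified class. Adding a rank penalty reduces the factor $\ell^\kappa$ to $\sqrt\ell$. For $\alpha=\eta=1$ and $\ell=n^{2/3}$, this improves the rate from $n^{-2/9}$ to $n^{-1/3}$.

- **The Price of Robustness to Misspecification.** If the coefficient 2 in (1) is replaced by $1+a$, with $1\le a\le\sqrt\ell$, the best possible remainder for large $n$ is $a^{-\alpha/(2+\alpha)}(\eta\ell/n)^\kappa$. So (1) cannot be improved while that coefficient stays bounded, and the optimal well-specified rate requires a coefficient of about $\sqrt\ell$.

The square root has a simple source. Noise of bounded Euclidean norm cannot be large in many directions at once. Consequently, when the optimal vertex is uncertain by $b$ bits and wins by a gap $h$, one observation reveals at least about $h^2b$ bits. A larger polytope creates more uncertainty, but that uncertainty resolves proportionally faster. On the fraction $p$ of contexts where it remains, the class can still express $\eta\ell$ independent binary choices, and these cost $\sqrt{\eta\ell p/n}$.

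**Paper Organization.** Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 presents the method. Section 5 states the main results and proves the upper bound, and Section 6 constructs the hard instances. Section 7 treats very large $\ell$, and Section 8 concludes. The remaining proofs are in the Electronic Companion.

## 2. Related Literature

**Contextual Linear Optimization.** Elmachtoub and Grigas (2022) propose training cost models on the decision loss. El Balghiti et al. (2023) bound its generalization error by $\tilde O(\sqrt{\eta\ell/n})$. For well-specified classes, Hu et al. (2022) prove the fast rate $\tilde O((\eta\ell/n)^\kappa)$ and a lower bound of order $(\eta/n)^\kappa$. They obtain faster plug-in rates when the cost model itself is correct, which we do not assume. We adopt the score framework of Hu et al. (2024). To our knowledge, no earlier work improves the exponent of $\ell$ in these fast rates or shows that it must be positive.

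**Multiclass Learning with Many Labels.** Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014) show that empirical risk minimization can lose a factor logarithmic in the number of labels. Our hard instances borrow their device of labels that encode the hypothesis. Brukhim et al. (2022) characterize learnability by first learning short lists of labels. Cohen et al. (2025) show that the Natarajan dimension governs the leading agnostic term, and Pabbaraju (2026) sharpens the remaining term.

Our method follows the three steps of Cohen et al.: a finite cover, multiplicative weights, and a final fit. Their second step relies on observing a label. We observe only a noisy cost vector, which need not point to any short list. Lemma 2 replaces that step, and Proposition 2 replaces a single list by lists of all sizes. Lemma 1 is a version of known compression arguments (David et al. 2016, Alon et al. 2021, Brukhim et al. 2022).

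**Fast Rates and Misspecification.** Margin-dependent rates come from classification (Tsybakov 2004, Massart and Nédélec 2006). Ben-David and Urner (2014) and Bousquet and Zhivotovskiy (2021) show that misspecification can imitate noise on a large context space, an idea we use in Section 6. We also use offset symmetrization (Liang et al. 2015) and the connection between betting and mutual information (Kelly 1956).

## 3. Contextual Linear Optimization with Many Vertices

Let $\mathcal Z$ be a polytope with vertex set $\mathcal Z^\angle$, where $2\le|\mathcal Z^\angle|\le2^\ell$ for an integer $\ell$. In Euclidean norm, $\|z\|\le B$ on $\mathcal Z$ and $\|Y\|\le1$. Let $f^*(x)=\mathbb E[Y\mid X=x]$.

A policy maps contexts to vertices. A function $f$ induces the policy $\pi_f(x)\in\arg\min_{z\in\mathcal Z^\angle}f(x)^\top z$, with ties resolved by a fixed order. Write
$$V(\pi)=\mathbb E[f^*(X)^\top\pi(X)],\qquad \mathrm{Reg}(\pi)=V(\pi)-V(\pi_{f^*}).$$
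A model class $\mathcal F$ induces $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$, and $\tilde\pi^*$ minimizes $V$ over $\Pi_{\mathcal F}$. The class is *well specified* if $\mathrm{Reg}(\tilde\pi^*)=0$.

We assume that $\Pi_{\mathcal F}$ has Natarajan dimension at most $\eta$, an integer with $\eta\ge1$. That is, there are no $\eta+1$ contexts $x_i$ and two-element sets $A_i\subseteq\mathcal Z^\angle$ for which the class realizes every element of $\prod_iA_i$.

Throughout, $n\ge9$, and $c\le1\le K$ denote positive universal constants that may change between occurrences. Suprema and selections are assumed measurable.

### 3.1. Background: Scores and IERM

Each of $n$ i.i.d. observations contains a context $X$ and yields a *score* $S$ that substitutes for $Y$. Hu et al. (2024) use the following scores, among others.

- Under full feedback, $S=Y$.
- Under bandit feedback, one observes a logged decision $Z$ and its cost $C=Z^\top Y$. With $\Sigma^*(X)=\mathbb E[ZZ^\top\mid X]$, the inverse spectral weighting (ISW) score is $\Sigma^{*\dagger}ZC$. The doubly robust score is $\hat f+\hat\Sigma^\dagger Z(C-Z^\top\hat f)$.
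- Under semi-bandit feedback, decisions are binary and $Y_j$ is observed when $Z_j=1$. The doubly robust score has entries $\hat f_j+Z_j(Y_j-\hat f_j)/\hat e_j$, where $\hat e_j$ estimates $\mathbb P(Z_j=1\mid X)$.

IERM minimizes $\sum_iS_i^\top\pi(X_i)$ over $\Pi_{\mathcal F}$.

**Assumption 1 (Bounded Score).** Any nuisance estimates are fitted on separate data and held fixed, and $\|S\|\le\Theta$ for some $\Theta\ge1$.

Let $g(x)=\mathbb E[S\mid X=x]$. We measure nuisance error by
$$\beta=\mathbb E\max_{z,z'\in\mathcal Z^\angle}(g(X)-f^*(X))^\top(z-z').$$
Under full feedback, $\beta=0$. Under partial feedback, suppose that $\mathbb E[Y\mid Z,X]=f^*(X)$ (ignorability) and that $\Sigma^*$ is nonsingular on the span of $\mathcal Z$ (coverage). Then $\beta=0$ for the ISW score. For the two doubly robust scores, Cauchy–Schwarz gives $\beta\le2B^3\chi_f\chi_\Sigma$ and $\beta\le\chi_f\chi_e$, where the $\chi$'s are the root mean squared errors in Propositions 3 and 5 of Hu et al. (2024).

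**Assumption 2 (Margin Condition).** Let $\Delta(x)$ be the difference between the two smallest values of $f^*(x)^\top z$ over $z\in\mathcal Z^\angle$, counted with multiplicity. For some $\alpha>0$ and $\gamma\ge1$, we have $\mathbb P(\Delta(X)\le t)\le(\gamma t/B)^\alpha$ for all $t>0$.

This combines the margin and uniqueness conditions behind (1).

### 3.2. Our Main Problem: The Minimax Excess Regret

For full feedback with $B=\Theta=1$, define
$$\mathcal R_n=\sup_{\mathcal Z,\mathcal F}\ \inf_{\hat\pi}\ \sup_{\mathbb P}\ \big\{\mathbb E\,\mathrm{Reg}(\hat\pi)-\mathrm{Reg}(\tilde\pi^*)\big\}.$$
The outer supremum is over polytopes and classes with parameters $\ell$ and $\eta$. The infimum is over all learners, including randomized ones and those that leave $\Pi_{\mathcal F}$. The inner supremum is over distributions satisfying Assumption 2 and $\mathrm{Reg}(\tilde\pi^*)\le\varepsilon$.

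Our results, for all feedback types, are expressed through
$$p(\eta,\varepsilon)=\min\Big\{1,\ \Big(\frac{\gamma^2\Theta^2\eta}{n}\Big)^{\frac{\alpha}{2+\alpha}}+\Big(\frac{\gamma\varepsilon}{B}\Big)^{\frac{\alpha}{1+\alpha}}\Big\},\qquad D=\eta\,(\ln n)^2\log_2(4\ell).$$
In the hard instances, $p(\eta,\varepsilon)$ is, up to a constant, the mass of contexts whose optimal vertex is hidden by noise or missed by the class. The quantity $D$ is $\eta$ up to logarithms.

## 4. Rank-Penalized Induced Empirical Risk Minimization

We describe the method for $B=\Theta=1$. In general, divide decisions by $B$, and costs and scores by $\Theta$. This divides regrets and $\beta$ by $B\Theta$ and replaces $\gamma$ by $\gamma\Theta$.

### 4.1. Finite Covers on Lists

A *list map* $\Lambda$ assigns a set of vertices to each context. On the contexts where a policy stays within its lists, it can be described at a cost that depends only on the list size.

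**Lemma 1.** *Let $b\ge1$ and $m\ge3$ be integers, and let $|\Lambda(x)|\le2^b$ for all $x$. From $\Lambda$ and a multiset of contexts $x_1,\dots,x_m$, one can construct a nonempty finite set $\mathcal E$ of policies with $\ln(2|\mathcal E|)\le K\eta b\ln^2m$ such that, for each $\pi\in\Pi_{\mathcal F}$:*

*(a) Some $e\in\mathcal E$ satisfies $e(x_i)=\pi(x_i)$ whenever $\pi(x_i)\in\Lambda(x_i)$.*

*(b) If the $x_i$ are i.i.d. copies of $X$, then $\mathbb E\min_{e\in\mathcal E}\mathbb P_X\big(\pi(X)\in\Lambda(X),\,e(X)\ne\pi(X)\big)\le K\eta b\ln^2(m)/m$.*

### 4.2. Betting on the Optimal Vertex

Define the *signed gap* of a vertex $z$ under a cost vector $v$ as
$$\delta(z,v)=\min_{z'\in\mathcal Z^\angle\setminus\{z\}}v^\top(z'-z).$$
It is concave in $v$.

Fix a finite set $\mathcal Y_0$ of vectors of norm at most 2 whose convex hull contains the unit ball. Each score can be randomly rounded to some $S^\circ\in\mathcal Y_0$ with $\mathbb E[S^\circ\mid S]=S$.

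The next lemma is our main tool. Given a belief $q$ about the optimal vertex, it provides a fair bet on one noisy observation. A vertex with a large gap gains in proportion to the logarithm of its current rank, whatever the dimension or the noise law.

**Lemma 2.** *Let $q$ be a strictly positive probability vector on $\mathcal Z^\angle$, and let $R(z)\in\{1,\dots,|\mathcal Z^\angle|\}$ be the position of $z$ in a decreasing ordering of $q$. Let $h\in(0,1]$, $L\ge1$, and $c_0=1/15000$. There is a function $w:\mathcal Z^\angle\times\mathcal Y_0\to[1/2,\infty)$ with $\sum_zq(z)w(z,y)=1$ for all $y$ such that, for every vertex $z$ and every law $P$ on $\mathcal Y_0$ with mean $v$,*
$$\mathbb E_{y\sim P}\ln w(z,y)\ge c_0h^2\Big[\min\{\log_2R(z),L\}-18L\big(1-\delta(z,v)/h\big)_+\Big].\tag{2}$$

### 4.3. The Algorithm

The parameters are $h\in(0,1]$ and $\lambda\in(0,1/\ell]$. Set $L=\ell$, and form three batches of $m=\lfloor n/3\rfloor$ observations.

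1. **Cover.** Apply Lemma 1 to the first batch, with $\Lambda\equiv\mathcal Z^\angle$ and $b=\ell$, to obtain $\mathcal E$.

2. **Rank.** Let $W_1$ be the equal mixture of the uniform distributions on $\mathcal E$ and on the constant policies. For $t=1,\dots,m$, let $q_t(z\mid x)=W_t\{e:e(x)=z\}$, and let $R_t(\cdot\mid x)$ rank the vertices by decreasing $q_t(\cdot\mid x)$. At the $t$-th observation of the second batch, take $w_t$ from Lemma 2 for $q_t(\cdot\mid X_t)$ and set
$$W_{t+1}(e)=W_t(e)\,w_t\big(e(X_t),S_t^\circ\big).$$
The weights remain positive and sum to one. Return $\hat R=R_t$ for a uniformly random $t$.

3. **Fit.** On the third batch, compute
$$\hat\pi\in\arg\min_{\pi\in\Pi_{\mathcal F}}\ \frac1m\sum_{i=1}^m\Big[S_i^\top\pi(X_i)+\lambda\log_2\hat R(\pi(X_i)\mid X_i)\Big].$$

## 5. Theoretical Analysis

### 5.1. Main Theorems

**Theorem 1 (Upper Bound).** *Suppose Assumptions 1 and 2 hold, and let $\bar\varepsilon=\mathrm{Reg}(\tilde\pi^*)+\beta$. Rank-penalized IERM satisfies*
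$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\bar\varepsilon+KB\Theta\Big[\frac{D}{\lambda n}+\lambda\ell\min\Big\{1,\ \frac{D}{nh^2}+(\gamma\Theta h)^\alpha+\frac{\bar\varepsilon}{B\Theta h}\Big\}\Big].\tag{3}$$
*In particular, let $\varepsilon\ge\bar\varepsilon$ and $\bar p=p(D,\varepsilon)$. With $h=\bar p^{1/\alpha}/(\gamma\Theta)$ and $\lambda=\min\{1/\ell,\sqrt{D/(n\ell\bar p)}\}$,*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\mathrm{Reg}(\tilde\pi^*)+\beta+KB\Theta\Big(\sqrt{\frac{D\ell\bar p}{n}}+\frac{D\ell}{n}\Big).\tag{4}$$

The gain over (1) comes from the fact that $\bar p$ depends on $\ell$ only through $\log_2(4\ell)$.

**Theorem 2 (Lower Bound for All Learners).** *For all $\eta\ge1$ and $\ell\ge6$, there are a polytope with $B=1$ and at most $2^\ell$ vertices, and a class $\mathcal F$ affine in $\eta$ real parameters, such that $\Pi_{\mathcal F}$ has Natarajan dimension at most $\eta$ and the following holds. For all $\alpha>0$, $\gamma\ge100$, $\varepsilon\ge0$, and every learner with decisions in $\mathcal Z$, some distribution satisfying Assumption 2 and $\mathrm{Reg}(\tilde\pi^*)\le\varepsilon$ has*
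$$\mathbb E\,\mathrm{Reg}(\hat\pi)-\mathrm{Reg}(\tilde\pi^*)\ge c\min\Big\{p,\ \Theta\sqrt{\frac{\eta\ell p}{n}}\Big\},\qquad p=p(\eta,\varepsilon).$$
*This holds in each of two settings:*

*(i) Full feedback, with $\Theta=1$.*

*(ii) Bandit feedback, with any $\Theta\ge12\ell$. The logging policy is known, ignorability and coverage hold, and the ISW score has norm at most $\Theta$.*

**Theorem 3 (Lower Bound for IERM).** *Take the polytope and class of Theorem 2, and let $\alpha>0$ and $\gamma\ge100$. There is a constant $K(\alpha,\gamma)$ such that, if $n\ge K(\alpha,\gamma)\eta\ell$, some well-specified full-feedback distribution satisfying Assumption 2 has*
$$\mathbb E\,\mathrm{Reg}(\hat\pi_{\rm IERM})\ge c\,(\eta\ell/n)^{\kappa},$$
*whichever empirical minimizer is returned.*

#### 5.1.1. Minimax Rates under Full and Bandit Feedback

When $D\ell>n\bar p$, the term $D\ell/n$ dominates (4). Theorem 4 in Section 7 handles this case and completes the characterization.

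**Corollary 1.** *Let $\ell\ge6$, $\gamma\ge100$, $p=p(\eta,\varepsilon)$, and $\Psi=\min\{p,\sqrt{\eta\ell p/n}\}$. Then*
$$c\,\Psi\le\mathcal R_n\le K\big(\ln n\cdot\log_2(4\ell)\big)^2\,\Psi.$$

*Proof.* The lower bound is Theorem 2(i). For the upper bound, use (4) if $D\ell\le n\bar p$, and Theorem 4 otherwise. In both cases the excess regret is at most $K\log_2(4\ell)\min\{\bar p,\sqrt{D\ell\bar p/n}\}$. Finally, $\bar p\le(D/\eta)p$. ∎

Setting $\varepsilon=0$ gives the rate in the abstract. For $\varepsilon>0$ and $np\ge\eta\ell$, the rate includes $\varepsilon^{\alpha/(2+2\alpha)}\sqrt{\eta\ell/n}$. This is the cross term in Theorem 1 of Hu et al. (2024), which is therefore necessary for every learner.

Under bandit feedback with $B=1$, suppose $\Theta\ge12\ell$ and $n\ge\Theta^2\eta\ell^{1+\alpha/2}$. Then $np\ge\Theta^2\eta\ell$, so Theorems 1 and 2(ii) match at $\Theta\sqrt{\eta\ell p/n}$, up to a factor $KD/\eta$. The dependence on $\Theta$ is thus optimal as well.

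#### 5.1.2. Byproduct: Optimal Oracle Inequalities

Consider full feedback with $B=1$. Let $\rho_n(a)$ be the infimum of the numbers $\rho$ such that, for every polytope and class with parameters $\ell$ and $\eta$, some learner guarantees
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le(1+a)\,\mathrm{Reg}(\tilde\pi^*)+\rho$$
for all distributions satisfying Assumption 2. The learner is given no bound on $\mathrm{Reg}(\tilde\pi^*)$.

**Corollary 2.** *Let $\ell\ge6$, $\gamma\ge100$, and $1\le a\le\sqrt\ell$. For a suitable $K(\alpha,\gamma)$ and all $n\ge K(\alpha,\gamma)\eta\ell^{1+\alpha/2}$,*
$$c\ \le\ \frac{\rho_n(a)}{a^{-\alpha/(2+\alpha)}(\eta\ell/n)^\kappa}\ \le\ K(\alpha,\gamma)\frac D\eta.$$

Bound (1) is the endpoint $a=1$ of this curve. The well-specified minimax rate is the endpoint $a=\sqrt\ell$.

### 5.2. Proof of the Upper Bound

Normalize $B=\Theta=1$, and define $\Gamma(\pi)=\mathbb E\big(1-\delta(\pi(X),g(X))/h\big)_+$. The margin condition enters only through the next lemma.

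**Lemma 3.** *Every policy satisfies $\Gamma(\pi)\le(\gamma h)^\alpha+(2\,\mathrm{Reg}(\pi)+\beta)/h$.*

*Proof.* Replacing $g$ by $f^*$ changes $\Gamma$ by at most $\beta/h$. Make this replacement. If $\pi(x)$ is optimal, its signed gap is $\Delta(x)$, and the integrand is at most $\mathbb I\{\Delta(x)\le h\}$. Otherwise its signed gap is $-r$, where $r\ge\Delta(x)$ is its regret at $x$. The integrand is then $1+r/h\le\mathbb I\{\Delta(x)\le h\}+2r/h$. ∎

Step 2 gives a good policy a small average log-rank.

**Proposition 1.** *Run Step 2 on $m$ observations, with any finite $\mathcal E$ and any $L\ge1$. For every $e\in\mathcal E$, every policy $\pi$, and a fresh context $X$,*
$$\mathbb E\Big[\min\{\log_2\hat R(\pi(X)\mid X),L\}\,\mathbb I\{e(X)=\pi(X)\}\Big]\le\frac{\ln(2|\mathcal E|)/m+\mathbb P(e(X)\ne\pi(X))}{c_0h^2}+18L\,\Gamma(\pi).$$

*Proof.* Since $W_1(e)\ge1/(2|\mathcal E|)$ and $W_{m+1}(e)\le1$,
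$$\sum_{t=1}^m\ln w_t(e(X_t),S_t^\circ)\le\ln(2|\mathcal E|).$$
We use two facts:

- (F1) Given the past, $X_t$ has the same law as $X$.
- (F2) Given the past and $X_t$, the mean of $S_t^\circ$ is $g(X_t)$.

If $e(X_t)=\pi(X_t)$, then by (F2) the conditional mean of the $t$-th term satisfies (2) with $z=\pi(X_t)$ and $v=g(X_t)$. Otherwise the term is at least $-\ln2\ge-1$. Take expectations, replace $X_t$ by $X$ using (F1), and divide by $mc_0h^2$. ∎

Next we show that the average log-rank can replace $\ell$ in the uniform deviation bound. Let $P$ and $P_m$ denote population and sample averages, and let $\sigma_i$ be independent uniform signs. For any family of pairs $(A,\varphi)$ of bounded functions of an observation $O$,
$$\mathbb E\sup\big[(P-P_m)A-\lambda P_m\varphi\big]\le\frac2m\,\mathbb E\sup\sum_{i=1}^m\Big[\sigma_i\big(A+\tfrac\lambda2\varphi\big)(O_i)-\tfrac\lambda2\varphi(O_i)\Big].\tag{5}$$
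To see this, write the left bracket as $(P-P_m)(A+\frac\lambda2\varphi)-\frac\lambda2(P+P_m)\varphi$. Replace $P$ by an independent sample using Jensen's inequality, swap paired observations at random, and split the supremum.

Also, for a finite set $\mathcal A\subset\mathbb R^m$ and $\mu>0$,
$$\mathbb E\max_{d\in\mathcal A}\sum_i(\sigma_id_i-\mu d_i^2)\le\frac{\ln|\mathcal A|}{2\mu},\tag{6}$$
because $\mathbb E\exp\big(2\mu\sum_i(\sigma_id_i-\mu d_i^2)\big)\le1$ for each $d$.

**Proposition 2.** *Fix rankings $R(\cdot\mid x)$, and let $\pi_0(x)$ be the top-ranked vertex. Put $\varphi_\pi(x)=\log_2R(\pi(x)\mid x)$ and $A_\pi=S^\top(\pi(X)-\pi_0(X))$. For $0<\lambda\le1/\ell$ and $3\le m\le n$,*
$$\mathbb E\sup_{\pi\in\Pi_{\mathcal F}}\big[(P-P_m)A_\pi-\lambda P_m\varphi_\pi\big]\le\frac{KD}{\lambda m}.$$

*Proof.* Let $J=1+\lceil\log_2\ell\rceil\le\log_2(4\ell)$ and $b_j=2^{j-1}$. Define the nested lists
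$$\Lambda_0(x)=\{\pi_0(x)\},\qquad\Lambda_j(x)=\{z:\log_2R(z\mid x)\le b_j\}\quad(j\ge1).\tag{7}$$
The list $\Lambda_J(x)$ contains every vertex. If $\pi(x)\notin\Lambda_{j-1}(x)$, then $b_j\le2\varphi_\pi(x)$. Summing a geometric series gives
$$\sum_{j\ge1}b_j\,\mathbb I\{\pi(x)\notin\Lambda_{j-1}(x)\}\le4\varphi_\pi(x).\tag{8}$$

Apply (5) and condition on the sample. Put
$$a_i(z)=S_i^\top(z-\pi_0(X_i))+\tfrac\lambda2\log_2R(z\mid X_i),$$
so that $|a_i|\le5/2$ and $a_i(\pi_0(X_i))=0$. Let $\mathcal E_0=\{\pi_0\}$. For $1\le j\le J$, let $\mathcal E_j$ be the cover from Lemma 1 for $\Lambda_j$ and the sampled contexts.

Given $\pi$, choose $e_j\in\mathcal E_j$ as in Lemma 1(a), with $e_0=\pi_0$. Set $d_{ij}=a_i(e_j(X_i))-a_i(e_{j-1}(X_i))$. Then $\sum_jd_{ij}=a_i(\pi(X_i))$ and $|d_{ij}|\le5$. Moreover, $d_{ij}=0$ whenever $\pi(X_i)\in\Lambda_{j-1}(X_i)$. By (8),
$$\sum_i\Big[\sigma_ia_i(\pi(X_i))-\frac\lambda2\varphi_\pi(X_i)\Big]\le\sum_{j=1}^J\sum_i\Big[\sigma_id_{ij}-\frac{\lambda b_j}{200}d_{ij}^2\Big].$$
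As $\pi$ varies, the vector $(d_{ij})_i$ takes at most $|\mathcal E_j||\mathcal E_{j-1}|$ values. By (6), level $j$ contributes at most
$$\frac{100\ln(|\mathcal E_j||\mathcal E_{j-1}|)}{\lambda b_j}\le\frac{K\eta\ln^2m}{\lambda}.$$
Summing over the $J$ levels proves the claim. ∎

*Proof of Theorem 1.* Condition on the first two batches, and use the notation of Proposition 2 with $R=\hat R$. By the definition of $\hat\pi$,
$$PA_{\hat\pi}\le P_m(A_{\tilde\pi^*}+\lambda\varphi_{\tilde\pi^*})+\sup_\pi\big[(P-P_m)A_\pi-\lambda P_m\varphi_\pi\big].$$
Also $V(\hat\pi)-V(\tilde\pi^*)\le P(A_{\hat\pi}-A_{\tilde\pi^*})+\beta$. Hence
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\bar\varepsilon+\lambda\,\mathbb E\varphi_{\tilde\pi^*}(X)+\frac{KD}{\lambda n}.$$

Given the first batch, choose $e\in\mathcal E$ minimizing $u=\mathbb P_X(e(X)\ne\tilde\pi^*(X))$. By Lemma 1, both $\mathbb Eu$ and $\ln(2|\mathcal E|)/m$ are at most $KD\ell/n$. Proposition 1, Lemma 3, and $\varphi_{\tilde\pi^*}\le\ell$ give
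$$\mathbb E\varphi_{\tilde\pi^*}(X)\le K\ell\min\Big\{1,\ \frac D{nh^2}+(\gamma h)^\alpha+\frac{\bar\varepsilon}h\Big\}+\ell\,\mathbb Eu.$$
Since $\lambda\ell\le1$, we have $\lambda\ell\,\mathbb Eu\le KD/(\lambda n)$. This proves (3).

If $\bar p<1$, the stated $h$ makes each of $D/(nh^2)$, $(\gamma h)^\alpha$, and $\bar\varepsilon/h$ at most $\bar p$. The minimum in (3) is therefore at most $3\bar p$ in all cases. Substituting $\lambda$ gives (4). ∎

## 6. Construction of the Hard Instances

### 6.1. The Polytope and the Policy Class

Let $k=\lfloor\ell/6\rfloor\ge\ell/12$. Choose unit vectors $u_s\in\{\pm(12k)^{-1/2}\}^{12k}$, indexed by $s\in\{\pm1\}^k$, such that
$$u_{-s}=-u_s,\qquad u_s^\top u_{s'}\le1/2\quad(s\ne s').$$
Independent uniform draws for the strings with $s_1=1$ succeed with positive probability. Indeed, Hoeffding's inequality bounds the failure probability by $4^{k-1}e^{-3k/2}<1$.

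Choose distinct numbers $\tau_s\in[0,1/2]$. For $b=\pm1$, define
$$z_{s,b}=\tfrac13\big(1;\ b,\ u_s,\ bs/\sqrt k,\ \tau_s,\ 1-\tau_s^2\big)\in\mathbb R^{1+d_0},\qquad d_0=13k+3.$$
Let $\mathcal Z$ be the convex hull of these points and the auxiliary points $\frac13(1;\pm\mathbf e_r/4)$, where $\mathbf e_1,\dots,\mathbf e_{d_0}$ are the coordinate vectors. It lies in the unit ball and has at most $2^{k+1}+2d_0\le2^{6k}$ vertices. The difficulty lies in the coordinates $b$ and $u_s$. The remaining coordinates and points make the class affine and allow bandit logging.

The contexts are $0$ and the triples $(i,j,\omega)\in[\eta]\times[k]\times\mathbb N$. We call $i$ the *block* of a triple. All mean costs have the form
$$v(\mu,h,t)=-(0;\ \mu,\ hu_t,\ 0,\ 0,\ 0),\qquad0<h\le|\mu|\le1/4.$$
For this cost, the optimal vertex is $z_{t,\operatorname{sign}\mu}$, with gap at least $h/6$. Changing $b$ costs $2|\mu|/3$, changing $s$ costs at least $h/6$, and an auxiliary point costs at least $(|\mu|+h)/4$ more than the optimum.

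For $w\in[0,1/2]^\eta$, let
$$f_w(0)=v(\tfrac14,\tfrac14,\mathbf 1),\qquad f_w(i,j,\omega)=(0;\ 0,\ 0,\ -\mathbf e_j,\ -2w_i,\ -1),$$
where $\mathbf e_j\in\mathbb R^k$. At a triple,
$$3f_w^\top z_{s,b}=-bs_j/\sqrt k+(\tau_s-w_i)^2-1-w_i^2,$$
while the corresponding value for an auxiliary point is at least $-1/4$. The induced decision is thus $z_{s,s_j}$, with $\tau_s$ nearest to $w_i$. We resolve ties toward smaller $\tau_s$.

So $\Pi_{\mathcal F}$ consists of the policies $\pi_{\mathbf s}$, for $\mathbf s=(s^1,\dots,s^\eta)$, given by
$$\pi_{\mathbf s}(i,j,\omega)=z_{s^i,\,s^i_j}.$$
All of them agree at context $0$, and one decision in a block determines all the others in that block. The Natarajan dimension is therefore at most $\eta$.

Given $p_0\in(0,1]$ and an integer $N$, let $X=0$ with probability $1-p_0$. Otherwise let $X$ be uniform on $[\eta]\times[k]\times[N]$. Set
$$f^*(0)=v(\tfrac14,\tfrac14,\mathbf 1),\qquad h=6p_0^{1/\alpha}/\gamma\le0.06.$$
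If the mean cost at each triple is some $v(\mu,h,t)$ with this $h$, then Assumption 2 holds. The triples have mass $p_0$ and gap at least $p_0^{1/\alpha}/\gamma$, and context $0$ has gap at least $1/24\ge1/\gamma$.

### 6.2. The Feedback

Consider a context with mean cost $v(\mu,h,t)=(0;\bar v)$.

*Full feedback.* Let $Y=(0;Y_b,Y_u,0,0,0)$ have independent coordinates with the prescribed means. Here $Y_b\in\{\pm\frac12\}$, and each coordinate of $Y_u$ lies in $\{\pm\frac12(12k)^{-1/2}\}$.

*Bandit feedback.* Log $Z=\frac13(1;\xi)$ with $\xi=(\pm\mathbf e_1\pm d_0\mathbf e_I)/\Theta$. The two signs and $I\in\{2,\dots,d_0\}$ are uniform and independent. Since $\Theta\ge72k$, we have $\|\xi\|_1\le1/4$, so $Z\in\mathcal Z$. The Gram matrix is
$$\Sigma^*=\frac19\operatorname{diag}\Big(1,\ \frac1{\Theta^2},\ \frac{d_0^2}{(d_0-1)\Theta^2},\dots,\frac{d_0^2}{(d_0-1)\Theta^2}\Big).$$
It is nonsingular, and $\|\Sigma^{*-1}Z\|\le6\Theta$.

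Draw $C\in\{\pm1/6\}$ with conditional mean $\xi^\top\bar v/3$, and set $Y=(3C-\xi^\top\bar v;\ \bar v)$. Then $Z^\top Y=C$ and $\mathbb E[Y\mid Z,X]=f^*(X)$. Since $|\xi^\top\bar v|\le1/16$, we have $\|Y\|\le1$. The ISW score has norm at most $\Theta$.

*Divergences.* Two laws on $\{\pm1\}$ with means $\rho$ and $\rho'$ have Kullback–Leibler divergence at most $(\rho-\rho')^2/(1-\rho'^2)$. This gives two bounds for one observation, valid under both feedback types:

- (D1) The divergence to the law with $\mu=h=0$ is at most $4(|\mu|+5\sqrt k\,h)^2/\Theta^2$.
- (D2) The divergence to the law with only $\mu$ changed, to some $\mu'\in[-\frac14,\frac14]$, is at most $8(\mu-\mu')^2/\Theta^2$.

For (D1), the full-feedback divergence is at most $4\mu^2+48kh^2$. The bandit divergence is at most $4\max(\xi^\top\bar v)^2$, and $d_0/\sqrt{12k}\le5\sqrt k$.

### 6.3. Proof of Theorem 2

Let $c_1=1/40$ and $H=\min\{\frac14,\ c_1\Theta\sqrt{\eta k/(np_0)}\}$. Draw $\mathbf s$ uniformly.

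**Step I: A well-specified family.** Take
$$p_0=\min\Big\{1,\Big(\frac{c_1^2\gamma^2\Theta^2\eta}{36n}\Big)^{\frac\alpha{2+\alpha}}\Big\},\qquad f^*(i,j,\omega)=v(Hs^i_j,\,h,\,s^i).$$
Then $h\le c_1\Theta\sqrt{\eta/(np_0)}$, so $h\le H$ and $\pi_{\mathbf s}$ is optimal. By (D1), an observation at a triple has divergence at most
$$144c_1^2\,\eta k/(np_0)\tag{9}$$
to a law that does not depend on $\mathbf s$.

**Step II: A misspecified family.** Suppose $\varepsilon>0$, and take $p_0=\min\{1,(\gamma\varepsilon/13)^{\alpha/(1+\alpha)}\}$. Attach an independent uniform sign $\sigma$ to each triple. Let $h'=0$ if $H\ge h$, and $h'=2h$ otherwise. Set
$$f^*(i,j,\omega)=v(Hs^i_j+h'\sigma,\ h,\ \sigma\mathbf 1).$$
The first argument has absolute value in $[h,1/4]$. At each triple, $\pi_{\mathbf s}$ loses at most $4h/3$ through the coordinate $b$ and at most $2h/3$ through $u_s$. Hence $\mathrm{Reg}(\tilde\pi^*)\le2hp_0\le\varepsilon$.

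Consider also a *resampled model*, in which a new sign is drawn for each observation and for the test context. The two models can be coupled to agree unless a triple repeats, which has probability at most $(n+1)^2/N$. In the resampled model, (D2) and convexity bound the divergence to the law with $H=0$ by $8H^2/\Theta^2$. This is at most (9).

**Step III: The information bound.** Work in the model of Step I or in the resampled model. By (9), $I(\mathbf s;\text{data})\le144c_1^2\eta k$. The $\eta k$ bits $s^i_j$ are independent, so their individual mutual informations with the data sum to at most this amount. Pinsker's and Jensen's inequalities give
$$\frac1{\eta k}\sum_{i,j}\mathbb E\big|\mathbb E[s^i_j\mid\text{data}]\big|\le\sqrt{288}\,c_1\le\frac12.\tag{10}$$

At a triple $x$, write $3\hat\pi(x)=(1;\hat b,\hat u,\dots)$, so that $|\hat b|\le1$ and $\|\hat u\|\le1$. Then $3f^*(x)^\top(\hat\pi(x)-\pi_{\mathbf s}(x))$ equals $H(1-s^i_j\hat b)$ plus a remainder.

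- In Step I, the remainder is $h(1-u_{s^i}^\top\hat u)\ge0$.
- In the resampled model, it is $\sigma[h'(s^i_j-\hat b)+hu_{\mathbf 1}^\top(u_{s^i}-\hat u)]$, which has mean zero.

By (10), the average of $V(\hat\pi)-V(\pi_{\mathbf s})$ is at least $p_0H/6$. For large $N$, the coupling shows that it is at least $p_0H/7$ in the original model of Step II.

Since $V(\tilde\pi^*)\le V(\pi_{\mathbf s})$, each family contains an instance with excess regret at least $p_0H/7$. The larger of the two values of $p_0$ is at least $c\,p(\eta,\varepsilon)$, which proves the theorem. ∎

**Remark 1 (Binary Decisions and Semi-Bandit Feedback).** If $\mathcal F$ need not be affine, the full-feedback bound holds on a 0/1 polytope of dimension $24k\le4\ell$. Flip coordinates so that $u_{\mathbf 1}$ is positive. Use only the vertices $\frac12(\mathbf 1+(b\mathbf 1,\sqrt{12k}\,u_s))$, with costs $(Y_b\mathbf 1/\sqrt{12k},\,Y_u)$ and $B=\sqrt{24k}$. The policy $\pi_{\mathbf s}$ is induced by $\mathbf 1-2\pi_{\mathbf s}$. Cost differences are $3B/\sqrt8$ times those above, so the same proof gives the lower bound $cB\min\{p,\sqrt{\eta\ell p/n}\}$.

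Semi-bandit data can be simulated from full-feedback data, so the bound applies to them too. Logging the all-ones vertex with probability $1/2$, and a uniform vertex otherwise, gives coverage and an unbiased score with $\Theta=2$. The factor $\sqrt\ell$ is thus also necessary under semi-bandit feedback.

## 7. Extension: Polytopes with Very Many Vertices

Bound (4) is vacuous when $\ell$ is comparable to $n$. Learners confined to the policy class can fail in this range even in noiseless classification (Daniely and Shalev-Shwartz 2014). A learner that may leave the class avoids all polynomial dependence on $\ell$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\mathrm{Reg}(\tilde\pi^*)+\beta\le\varepsilon$. There is a learner, depending on $\alpha$, $\gamma$, and $\varepsilon$, with*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\mathrm{Reg}(\tilde\pi^*)+\beta+KB\Theta\log_2(4\ell)\,p(D,\varepsilon).$$

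The learner repeats the ranking step, each time replacing the list size by its square root. When $\ell$ is a small constant multiple of $n/\eta$, Theorem 3 shows that IERM can have constant regret with a well-specified class. Theorem 4 gives regret $\tilde O((\eta/n)^{\alpha/(2+\alpha)})$ in the same setting.

## 8. Conclusions

This paper determines, up to logarithms, how the number of vertices affects regret in CLO under a margin condition. The optimal factor is $\sqrt{\log|\mathcal Z^\angle|}$ until it saturates. IERM pays a larger power, and so does every method with a bounded coefficient on the misspecification error.

The results have several limits. The bounds are in expectation, and the tuning uses the margin parameters. Because of the logarithmic factors, our upper bounds improve on (1) only when $\ell$ exceeds a power of $\ln n$. The lower bounds are for worst-case polytopes, and particular families such as path polytopes may be easier. Under semi-bandit feedback, we have not determined the dependence on large $\Theta$. Finally, our learners are not computationally efficient.

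# Electronic Companion

## EC.1. Section 4 Omitted Proofs

### Proof of Lemma 1

We use the following bound of Haussler and Long (1995). A family of sequences of length $s$, with at most $r$ possible symbols in each position and Natarajan dimension at most $\eta$, has at most $\sum_{i\le\eta}\binom si\binom r2^i$ members.

A *listed pattern* on a sequence of contexts is the sequence of decisions of some policy in $\Pi_{\mathcal F}$, provided all these decisions lie in their lists. Let $s=40\eta b$. On any $s$ contexts, with repetitions allowed, the number of listed patterns is at most
$$(\mathrm es/\eta)^\eta\,4^{b\eta}\le2^{s/4}.$$
The same bound holds for $s-1$ contexts.

**Step I: Weak rules.** A weak rule is specified by a sequence of $s-1$ sample contexts, a listed pattern on them, and an index $t\in[s]$. At a context $x$, it considers the listed patterns on the sequence extended by $x$ that agree with the specified pattern in the first $t-1$ positions. It returns their most frequent decision at $x$, using a fixed order to resolve ties or an empty set.

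Fix $\pi$, and let $G$ be the set of sample contexts where $\pi(x)\in\Lambda(x)$. If $G$ is empty, (a) is trivial. Otherwise let $Q$ be any distribution on $G$. Draw the $s-1$ contexts and $x$ independently from $Q$, specify the pattern of $\pi$, and draw $t$ uniformly.

Inserting $x$ in position $t$ gives an i.i.d. sequence of length $s$. The weak rule makes the $t$-th prediction of the halving algorithm on this sequence, started from all its listed patterns. Each mistake removes at least half of the remaining patterns, and the pattern of $\pi$ is never removed. There are thus at most $s/4$ mistakes. Hence some weak rule has $Q$-error at most $1/4$.

**Step II: Voting.** By the minimax theorem, some distribution on weak rules has error probability at most $1/4$ at every point of $G$. Draw $T=\lceil8\ln m\rceil+1$ rules from it. By Hoeffding's inequality, their plurality vote errs at a given point of $G$ with probability at most $\exp(-T/8)<1/m$. So some vote is correct on all of $G$.

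Let $\mathcal E$ consist of all votes of $T$ weak rules, together with one fixed constant policy. This set depends only on $\Lambda$ and the multiset of contexts. A weak rule is described by $s-1$ sample indices, a pattern number at most $2^s$, and $t$. There are therefore at most $N_0=(4m)^{sT}$ descriptions of votes. This proves the size bound and (a).

**Step III: Generalization.** If $sT>m/2$, then (b) is trivial. Otherwise fix a description, letting it denote the constant policy if a pattern number is invalid. Its policy depends on at most $sT$ sample points.

Count an error at $x$ when $\pi(x)\in\Lambda(x)$ and the policy differs from $\pi(x)$. The probability that the policy has population error above $u$, yet no error on the other sample points, is at most $\exp(-um/2)$. By (a) and a union bound, the minimum in (b) exceeds $u$ with probability at most $(N_0+1)\exp(-um/2)$. Integrating gives the bound $2(\ln(N_0+1)+1)/m$. ∎

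### Proof of Lemma 2

Let $\mathcal W$ be the set of functions $w\ge1/2$ with $\sum_zq(z)w(z,y)=1$ for all $y$. It is convex, and it is compact because $q>0$. Let $\psi(z,v)$ denote the bracket in (2), which is concave in $v$.

**Step I: Duality.** Each pair $(z,P)$ imposes a closed constraint on $w$. By compactness, it suffices to satisfy any finite collection of these constraints. Their left sides are concave in $w$, so by the minimax theorem it suffices to satisfy each fixed convex combination of them. The left side of (2) is linear in $P$ and the right side is concave, so constraints sharing a vertex may be merged.

It remains to prove the following. Let $\zeta\sim\mu$ be a random vertex. Given $\zeta=z$, let $U\in\mathcal Y_0$ have law $P_z$ with mean $v_z$. Then some $w\in\mathcal W$ satisfies
$$\mathbb E\ln w(\zeta,U)\ge c_0h^2\,\mathbb E\psi(\zeta,v_\zeta).\tag{EC.1}$$

**Step II: From one observation to many.** Let $w_0(z,y)=\mathbb P(\zeta=z\mid U=y)/q(z)$, with $w_0=1$ when $y$ has probability zero. Then $w=(1+w_0)/2$ lies in $\mathcal W$. By concavity of the logarithm,
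$$\mathbb E\ln w(\zeta,U)\ge A/2,\qquad A:=\mathbb E\ln w_0(\zeta,U)=I(\zeta;U)+\mathrm{KL}(\mu\|q)\ge0.$$

Let $N=\lceil640/h^2\rceil$, and let $U_1,\dots,U_N$ be conditionally independent copies of $U$ given $\zeta$. Let $\bar U$ be their average, and let $\hat z$ minimize $\bar U^\top z$ over the vertices. Consider any $G>0$ with $\sum_zq(z)G(z,z')=1$ for all $z'$. Conditional independence and Gibbs' inequality give
$$NA\ge I(\zeta;U_1,\dots,U_N)+\mathrm{KL}(\mu\|q)=\mathbb E\,\mathrm{KL}(\mathbb P_{\zeta\mid U_1,\dots,U_N}\|q)\ge\mathbb E\ln G(\zeta,\hat z).\tag{EC.2}$$

**Step III: A bet on $\hat z$.** Let $z_1$ be the top-ranked vertex and $t=1-q(z_1)$. Put $a(z_1)=1/2$, and $a(z)=q(z)(R(z)-1)/2$ for $z\ne z_1$. Since $q$ is sorted, $a(z)\le t/2$ for $z\ne z_1$. Define
$$G(z,z')=1-a(z')+a(z')\,\mathbb I\{z=z'\}/q(z).$$
This function has the required normalization, and $G\ge1/2$.

Condition on $\zeta=z$, and suppose first that $\delta(z,v_z)\ge h/2$. The polytope has diameter at most 2, so $\hat z=z$ whenever $\|\bar U-v_z\|<h/4$. Since $\mathbb E\|\bar U-v_z\|^2\le4/N$, we get $\mathbb P(\hat z\ne z)\le1/10$. There are two cases.

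- If $R(z)\ge2$, then $q(z)\le1/2$, and $G(z,z)\ge1+(R(z)-1)/4\ge R(z)^{1/4}$. Hence
$$\mathbb E\log_2G(z,\hat z)\ge\tfrac9{40}\log_2R(z)-\tfrac1{10}\ge\tfrac18\log_2R(z).$$
- If $z=z_1$, then $G(z,z)\ge1+t/2$, and $G(z,z')\ge1-t/2$ for $z'\ne z$. Hence
$$\mathbb E\ln G(z,\hat z)\ge\tfrac9{10}\cdot\tfrac t3-\tfrac t{10}\ge0.$$

Suppose instead that $\delta(z,v_z)<h/2$. Then $\psi(z,v_z)\le L-9L\le-8$, while $\log_2G\ge-1$.

In every case, $\mathbb E[\log_2G(\zeta,\hat z)\mid\zeta=z]\ge\psi(z,v_z)/8$. By (EC.2) and $A\ge0$,
$$\frac A2\ge\frac{\ln2}{16N}\big(\mathbb E\psi(\zeta,v_\zeta)\big)_+.$$
Since $N\le641/h^2$, this proves (EC.1). ∎

## EC.2. Section 5 Omitted Proofs

### Proof of Theorem 3

Use Section 6.1 with $N=1$, $c_2=1/32000$, and
$$p_0=\big(c_2^2\gamma^2\eta k/(36n)\big)^{\alpha/(2+\alpha)}.$$
Let $\nu=np_0/(\eta k)$ be the expected number of observations at each triple, so that $h=c_2/\sqrt\nu$. For large enough $K(\alpha,\gamma)$, we have $p_0\le1$ and $\nu\ge1$.

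Give every triple the mean cost $v(h,h,\mathbf 1)$, so the class is well specified. Let $Y_b\in\{\pm1/2\}$, and let all other coordinates of $Y$ be noiseless.

IERM optimizes each block separately. Fix a block containing $M$ observations, and let $A_j$ be the sum of $Y_b$ over the observations at its $j$-th context. Three times the total empirical cost of a string $s$ is
$$\sum_jA_js_j-hM\,u_{\mathbf 1}^\top u_s.$$
Compare $\mathbf 1$ with a string satisfying $A_js_j=-|A_j|$ for all $j$. This shows that $\mathbf 1$ is not a minimizer whenever $U:=\sum_j(A_j)_+>hM$.

Each $A_j$ is a sum of $n$ i.i.d. terms in $\{0,\pm1/2\}$, each nonzero with probability $\nu/n$. Its mean is $-c_2\sqrt\nu$, and its variance lies in $[\nu/5,\nu/4]$. Its fourth central moment is at most $3\nu^2/16+\nu/4\le\nu^2/2$. Hölder's inequality gives
$$\mathbb E|A_j-\mathbb EA_j|\ge\frac{(\nu/5)^{3/2}}{(\nu^2/2)^{1/2}}\ge\frac{\sqrt\nu}8.$$
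Therefore $\mathbb E(A_j)_+\ge\sqrt\nu/20$. Also $\mathbb E(A_j)_+^2\le\nu/4$, because the mean is negative. Thus $\mathbb EU\ge k\sqrt\nu/20$ and $\mathbb EU^2\le k^2\nu/4$.

The Paley–Zygmund inequality gives $\mathbb P(U>k\sqrt\nu/40)\ge1/400$. Since $\mathbb EM=k\nu$, Markov's inequality gives $\mathbb P(hM\ge k\sqrt\nu/40)\le40c_2=1/800$.

So IERM selects a wrong string in each block with probability at least $1/800$. It then loses at least $h/6$ at every context of that block. Hence
$$\mathbb E\,\mathrm{Reg}(\hat\pi_{\rm IERM})\ge\frac{p_0h}{4800}=\frac{c_2}{4800}\sqrt{\frac{\eta kp_0}n}\ge c\,(\eta\ell/n)^\kappa.\qquad∎$$

### Proof of Corollary 2

For the upper bound, let $K$ be the constant in (3), and take
$$h=\min\big\{1/a,\ (D\ell/(a^2n))^{1/(2+\alpha)}\big\},\qquad\lambda=\frac{ah}{K\ell}.$$
The coefficient of $\mathrm{Reg}(\tilde\pi^*)$ in (3) is then at most $1+a$. Since $a^2\le\ell$, the remainder is at most
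$$(K^2+1)\frac{D\ell}{ahn}+\gamma^\alpha ah^{1+\alpha}\le K(\alpha,\gamma)\Big[a^{-\frac\alpha{2+\alpha}}\Big(\frac{D\ell}n\Big)^\kappa+\frac{D\ell}n\Big].$$
The condition on $n$ gives $\eta\ell/n\le a^{-\alpha}$, and hence $\eta\ell/n\le a^{-\alpha/(2+\alpha)}(\eta\ell/n)^\kappa$. This proves the upper bound.

For the lower bound, let $c$ be the constant in Theorem 2, and take
$$p_1=\Big(\frac{c^2\gamma^2\eta\ell}{4a^2n}\Big)^{\frac\alpha{2+\alpha}},\qquad\varepsilon=p_1^{(1+\alpha)/\alpha}/\gamma.$$
The condition on $n$ ensures $\eta\ell/n\le p_1\le1$, and $p(\eta,\varepsilon)\ge p_1$. Theorem 2 gives
$$\rho_n(a)\ge c\sqrt{\eta\ell p_1/n}-a\varepsilon=\frac c2\sqrt{\eta\ell p_1/n},$$
which is at least a universal multiple of $a^{-\alpha/(2+\alpha)}(\eta\ell/n)^\kappa$. ∎

## EC.3. Section 7 Omitted Proofs

### Proof of Theorem 4

Normalize $B=\Theta=1$. Write $\pi=\tilde\pi^*$, $\bar p=p(D,\varepsilon)$, and $h=\bar p^{1/\alpha}/\gamma$. Regret is at most 2, so we may assume that $\bar p$ is below a small universal constant. As in the proof of Theorem 1,
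$$D/(nh^2)\le\bar p,\qquad\Gamma(\pi)\le3\bar p.\tag{EC.3}$$
If $\ell\le h^{-2}$, then (3) with $\lambda=1/\ell$ proves the claim.

Otherwise, let $L_0$ be the least power of two that is at least $\ell$, and let $L_k=2^{-k}L_0$. Let $T$ be the last index with $L_T\ge h^{-2}$. Then $T+1\le\log_2(4\ell)$ and $L_T<2h^{-2}$. Form $T+3$ batches of size $m=\lfloor n/(T+3)\rfloor$. Since $D/n$ is small, we have $m\ge3$ and $\eta\ln^2(n)/m\le KD/n$.

**Step I: Shrinking the lists.** To rank the vertices at a query context $x$, let $\mathcal S$ be the multiset consisting of $x$ and the contexts of the first $T+1$ batches. Start with $\Lambda^{(0)}\equiv\mathcal Z^\angle$. For $k=0,\dots,T$, do the following.

1. Build a cover by Lemma 1 from $\Lambda^{(k)}$ and $\mathcal S$, with $b=L_k$.
2. Run Step 2 of the algorithm on a new batch, with this cover and $L=L_k$, to obtain $R^{(k)}$.
3. If $k<T$, set $\Lambda^{(k+1)}(x')=\{z:\log_2R^{(k)}(z\mid x')\le L_k/2\}$.

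Define $\bar R(\cdot\mid x)=R^{(T)}(\cdot\mid x)$. Doing this for every $x$, with the same internal randomness, defines rankings that are independent of the last two batches.

Now let the query be a fresh context $X$. The covers depend on $X$ through $\mathcal S$, so we include $\mathcal S$ in the "past" in the proof of Proposition 1. Fact (F1) still holds, because exchanging $X_t$ and $X$ preserves $\mathcal S$ and all earlier observations. Fact (F2) still holds, because $S_t$ is independent of that past given $X_t$. So Proposition 1 applies in each round, with any $e$ determined by $\mathcal S$ and the earlier rounds.

Let $u_k=\mathbb P(\pi(X)\notin\Lambda^{(k)}(X))$, so that $u_0=0$. In round $k$, choose $e$ by Lemma 1(a). Since $X\in\mathcal S$, we have $\mathbb P(e(X)\ne\pi(X))\le u_k$. Using (EC.3) and $h^2L_k\ge2^{T-k}$, Proposition 1 gives
$$\frac1{L_k}\,\mathbb E\Big[\min\{\log_2R^{(k)}(\pi(X)\mid X),L_k\}\,\mathbb I\{e(X)=\pi(X)\}\Big]\le K\big(\bar p+2^{k-T}u_k\big).\tag{EC.4}$$
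By Markov's inequality,
$$u_{k+1}\le(1+K2^{k-T})u_k+K\bar p.$$
The product of the factors $1+K2^{k-T}$ is bounded by a universal constant, so $u_T\le KT\bar p$.

Write $L=L_T$. Applying (EC.4) at $k=T$ yields
$$\mathbb E\min\{\log_2\bar R(\pi(X)\mid X),L\}\le KL\log_2(4\ell)\,\bar p.\tag{EC.5}$$

**Step II: Fitting a chain of policies.** Define $\pi_0$, $b_j$, and $\Lambda_j$ from $\bar R$ as in (7). Choose $J$ with $b_J=L$, so that $J\le\log_2(4\ell)$. From the next batch, build covers $\mathcal E_1,\dots,\mathcal E_J$ for these lists, and let $\mathcal E_0=\{\pi_0\}$. On the last batch, minimize
$$P_m\Big[S^\top e_J(X)+\sum_{j=1}^J\frac{b_j}L\,\mathbb I\{e_j(X)\ne e_{j-1}(X)\}\Big]$$
over $(e_0,\dots,e_J)\in\prod_j\mathcal E_j$. Return $\hat\pi=e_J$.

For level $j$, apply (5) with
$$A=S^\top(e_j(X)-e_{j-1}(X)),\qquad\varphi=\mathbb I\{e_j(X)\ne e_{j-1}(X)\},\qquad\lambda=b_j/L\le1.$$
Since $|A+\lambda\varphi/2|\le3\varphi$, inequality (6) bounds the expected supremum by
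$$\frac{18L\ln(|\mathcal E_j||\mathcal E_{j-1}|)}{b_jm}\le\frac{KLD}n\le K\bar p.$$
Sum over the levels and argue as in the proof of Theorem 1. For any chain $(e_j^*)$ chosen independently of the last batch, we obtain
$$\mathbb EV(\hat\pi)-V(\pi)\le\beta+2\,\mathbb P(e_J^*\ne\pi)+\sum_{j=1}^J\frac{b_j}L\,\mathbb P(e_j^*\ne e_{j-1}^*)+KJ\bar p,\tag{EC.6}$$
where policies are evaluated at a fresh $X$.

Choose each $e_j^*$ to attain the minimum in Lemma 1(b). Then
$$\mathbb P(e_J^*\ne\pi)\le\mathbb P(\pi\notin\Lambda_J)+\frac{KLD}n,\qquad\mathbb P(e_j^*\ne e_{j-1}^*)\le\mathbb P(\pi\notin\Lambda_{j-1})+\frac{Kb_jD}n.$$
By (8) and $\sum_{j\le J}b_j\le2L$,
$$\sum_{j=1}^Jb_j\,\mathbb I\{\pi(X)\notin\Lambda_{j-1}(X)\}\le4\min\{\log_2\bar R(\pi(X)\mid X),L\}.$$
Combine these bounds with (EC.5), Markov's inequality, and $LD/n\le2\bar p$. Every term after $\beta$ in (EC.6) is then at most $K\log_2(4\ell)\,\bar p$, which proves the theorem. ∎
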